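\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Capacity of the Round Robin Covert Queueing Channel with Packet Drops and a Backlogged Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users of a round robin scheduler can communicate through the delays that they cause each other. Ghassami, Yekkehkhany and Kiyavash gave the capacity of this covert channel without noise, and stated a Z-channel formula for the case in which packets are dropped with probability $\delta$ and the sender learns of each drop at the end of the slot. Under their assumption that the receiver can keep his queue nonempty, we show that the capacity is strictly larger than that formula for every $0<\delta<1$. We characterize it, with a strong converse, as the exponentially fast limit of finite-dimensional optimization problems. For $\delta\le 1/4$ the capacity is given by the root of an explicit series built from the Catalan numbers. In this range the same value is attained by a receiver who starts with an empty queue, sends at most one packet per slot and suffers drops himself. At $\delta=1/4$ the capacity is $0.496$ bits per slot, where the earlier formula gives $0.433$.
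\end{abstract}

\begin{IEEEkeywords}
Covert Queueing Channel, Round Robin Scheduler, Packet Drops, Strong Converse.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} scheduler that serves several users couples their delays, even if the users are otherwise isolated. A user who measures his own delays can therefore learn about the traffic of the others, which creates a side channel \cite{gong,kadloor}. If two users cooperate, one of them can shape her traffic so that the delays of the other carry a message. This is a covert queueing channel (CQC). Its capacity tells a designer how fast secrets can leave the system, provided that the converse covers everything the two users are able to do.

The information-theoretic study of queues was begun in \cite{av}. Discrete-time queues are treated in \cite{ba}, queues with feedback in \cite{at}, and the CQC of a first-come-first-served scheduler in \cite{fcfs}. For a round robin scheduler, Millen \cite{millen} obtained the noiseless rate $\log_2\varphi\approx0.6942$ bits per slot, where $\varphi=(1+\sqrt5)/2$. Moskowitz, Greenwald and Kang \cite{mgk} analyzed the timed Z-channel, expressed its capacity through the root of a trinomial, and applied it to a CPU scheduler.

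The work closest to ours is that of Ghassami, Yekkehkhany and Kiyavash \cite{gyk}. In their model a sender, Alice, and a receiver, Bob, have separate queues at a round robin scheduler. Each packet is dropped with probability $\delta$ on its way to the queue, and Alice knows her queue length at the end of each slot. Taking Bob's queue to be always nonempty, they state that the capacity is
\begin{equation}\label{eq:CZ}
C_Z(\delta)=\max_{0\le p\le1}\frac{h((1-\delta)p)-p\,h(\delta)}{1+(1-\delta)p},
\end{equation}
where $h$ is the binary entropy function. This is their Theorem 1 for $\delta=0$ and their Theorem 6 in general. We know of no later improvement.

The converse given for \eqref{eq:CZ} covers only schemes in which Alice is silent while one of her packets is waiting. This restriction is harmless when $\delta=0$. When $\delta>0$, Alice can use those slots to place her next packets in the queue early, and so gain time to resend them if they are dropped. The channel then has memory and an unbounded state that only Alice sees. We find its capacity and show that \eqref{eq:CZ} understates it.

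Our contributions are the following.
\begin{itemize}
\item For every $\delta\in[0,1)$, when Bob is able to stay backlogged, we express the capacity as the limit of finite-dimensional problems, with an explicit and exponentially small error. The converse is strong and allows both users to be adaptive and to share randomness (Section \ref{sec:coding}).
\item In the same setting we give an explicit achievable rate $C^*(\delta)$ that exceeds $C_Z(\delta)$ for all $0<\delta<1$. We prove that it is the capacity for $\delta\le1/4$, and that it is not the capacity at $\delta=1/2$ (Section \ref{sec:explicit}).
\item For $\delta\le1/4$ we remove the assumption on Bob. The capacity remains $C^*(\delta)$ when he is subject to the same limits and drops as Alice (Section \ref{sec:restricted}).
\end{itemize}

Several of our tools are classical. Using strategies as input letters is due to Shannon \cite{shannon}. For an energy harvesting channel, this idea was combined with a decomposition at renewal times in \cite{toyu}, and convergent computable bounds were later found in \cite{ssp}. We also use the optimality conditions for capacity per unit cost \cite{jk,verdu} and the martingale method for strong converses with feedback (see \cite{wolfowitz}). The steps specific to this paper are the reduction to a backlogged receiver, the reduction to threshold rules, and the entropy inequality of Lemma \ref{lem:entropy}.

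\section{System Model}\label{sec:model}

We use the scheduler of \cite{gyk}. Time is divided into slots $1,2,\dots$. Packets arrive at the start of a slot, and at most one packet is served per slot. A slot is \emph{free} unless it has been reserved for Alice. In a free slot, if exactly one queue is nonempty after the arrivals, that queue is served. If both are nonempty, Bob is served and the next slot is reserved for Alice.

Alice's queue is initially empty, and she submits at most one packet per slot. Each submission is independently dropped with probability $\delta\in[0,1)$ and \emph{admitted} with probability $s=1-\delta$. At the end of a slot, each user learns his or her own queue length and whether he or she was served. In particular, as in \cite[Section V]{gyk}, Alice knows whether her packet was dropped.

We consider two models for Bob.
\begin{itemize}
\item An \emph{unrestricted} Bob can add packets to his queue at will. He can therefore be \emph{backlogged}, meaning that his queue is never empty, as is assumed in \cite{gyk}.
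\item A \emph{restricted} Bob starts with an empty queue and submits at most one packet per slot. Each is dropped independently with probability $\delta$.
\end{itemize}
Bob is unrestricted everywhere except in Section \ref{sec:restricted}.

Alice has a message $W$ that is uniform on $\{1,\dots,M\}$. The users share a random variable $\omega$ that is independent of $W$ and of the drops. Alice's action in a slot may be any function of $W$, $\omega$ and her past observations. Bob's action may be any function of $\omega$ and his past observations.

Logarithms are natural and rates are in nats per slot, unless bits are mentioned. We write $a\wedge b=\min\{a,b\}$.

\section{Coding Theorem}\label{sec:coding}

\begin{definition}
An $(n,M,\epsilon)$-code consists of strategies for Alice and Bob and an estimate $\hat W$, computed from $\omega$ and Bob's observations in the first $n$ slots, such that $P(\hat W\ne W)\le\epsilon$.
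\end{definition}

\begin{definition}
A rate $R$ is achievable if there are $(n,M_n,\epsilon_n)$-codes with $\liminf\frac1n\ln M_n\ge R$ and $\epsilon_n\to0$. The capacity $C(\delta)$ is the supremum of the achievable rates. The strong converse holds at $R$ if $\liminf\frac1n\ln M_n>R$ forces $\epsilon_n\to1$.
\end{definition}

Bob might hope to gain by leaving his queue empty at chosen moments, since this changes the speed at which Alice's queue drains. The first lemma rules this out.

\begin{lemma}\label{lem:backlog}
If an $(n,M,\epsilon)$-code exists, then there is an $(n+1,M,\epsilon)$-code in which Bob is backlogged.
\end{lemma}

The proof is in Appendix \ref{app:backlog}.

Let Bob be backlogged. A \emph{period} starts at a free slot before which Alice's queue is empty, and ends with the first free slot in which she has no packet. The first period starts at slot 1, and each period is followed immediately by the next. If $K\ge0$ packets of Alice are served in a period, then the period lasts $2K+1$ slots and Bob is served in its odd-numbered slots. Bob's observations are thus equivalent to the sequence of counts $K_1,K_2,\dots$.

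Suppose that $k$ packets have been admitted in the first $t$ slots of a period. We call $k$ the \emph{level} and $\sigma=2k+1-t$ the \emph{slack}. The slack is the number of slots that remain in the period if nothing more is admitted. The state $(k,\sigma)$ starts at $(0,1)$, and in each slot
\begin{equation}\label{eq:walk}
(k,\sigma)\longrightarrow
\begin{cases}
(k+1,\sigma+1)&\text{if a packet is admitted},\\
(k,\sigma-1)&\text{otherwise}.
\end{cases}
\end{equation}
The period ends when $\sigma=0$, and $K$ is the final level. Note that $\sigma\le k+1$ at all times. A \emph{behavior} is any adaptive, possibly randomized, way of deciding in which slots of a period to submit.

\begin{example}
Alice wants to produce $K=2$, and her first packet is admitted in slot 1. In the scheme of \cite{gyk} she is silent in slot 2 and submits in slot 3, so she fails with probability $\delta$. If she submits in slot 2, and again in slot 3 only after a drop, she fails with probability $\delta^2$. In both cases a success takes five slots.
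\end{example}

\begin{definition}
A threshold rule of depth $m\ge1$ is a vector $b=(b_0,\dots,b_{m-1})$ with $b_k\in\{0,\dots,k+1\}$. Under this rule Alice submits in state $(k,\sigma)$ if and only if $k<m$ and $\sigma>b_k$. The set of these rules is $\mathcal B_m$, and $P_b$ is the law of $K$ under $b$.
\end{definition}

\begin{lemma}\label{lem:threshold}
Under any behavior, the law of $K\wedge m$ is a convex combination of the laws $P_b$, $b\in\mathcal B_m$.
\end{lemma}

\begin{proof}
Stopping all submissions at level $m$ turns $K$ into $K\wedge m$, so we may assume $K\le m$. By the separating hyperplane theorem, it suffices to show that for every $U:\{0,\dots,m\}\to\mathbb R$ some threshold rule maximizes $\E U(K)$. This is a finite-horizon control problem. Its value function satisfies $V(m,\sigma)=U(m)$, $V(k,0)=U(k)$ and
\[
V(k,\sigma)=\max\{V(k,\sigma-1),\ sV(k+1,\sigma+1)+\delta V(k,\sigma-1)\}
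\]
for $k<m$ and $1\le\sigma\le k+1$. In particular $V$ is nondecreasing in $\sigma$. Hence the values $\sigma\in\{1,\dots,k+1\}$ with $V(k+1,\sigma+1)\le U(k)$ form a possibly empty initial segment $\{1,\dots,b_k\}$.

On this segment, induction gives $V(k,\sigma)=U(k)$, and silence is optimal. For $\sigma>b_k$ we claim that $V(k,\sigma-1)\le V(k+1,\sigma+1)$, so that submitting is optimal. At $\sigma=b_k+1$ this is the definition of $b_k$. If it holds at $\sigma\le k$, then $V(k,\sigma)\le V(k+1,\sigma+1)\le V(k+1,\sigma+2)$, so it holds at $\sigma+1$.
\end{proof}

Call $f:\{0,\dots,m\}\to\mathbb R$ \emph{admissible} if $\sum_kP_b(k)f(k)\le H(P_b)$ for all $b\in\mathcal B_m$. By Lemma \ref{lem:threshold} and the concavity of entropy, an admissible $f$ satisfies
\begin{equation}\label{eq:adm}
\E f(K\wedge m)\le H(K\wedge m)\quad\text{under every behavior}.
\end{equation}
Thus $f$ measures an amount of noise that Alice cannot avoid. Each such function yields a converse.

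\begin{lemma}\label{lem:dual}
If $f$ is admissible and $R>0$ satisfies
\begin{equation}\label{eq:kraft}
\sum_{k\ge0}e^{-f(k\wedge m)-R(2k+1)}\le1,
\end{equation}
then the strong converse holds at $R$.
\end{lemma}

The proof is in Appendix \ref{app:dual}.

Let $B$ be a random rule in $\mathcal B_m$, let $K$ have law $P_b$ given $B=b$, and define
\begin{equation}\label{eq:Cm}
C_m=\max_{P_B}\frac{I(B;K)}{\E[2K+1]}.
\end{equation}
This is the capacity per unit time of a finite memoryless channel, and it can be computed by the iteration in \cite{jk}. A rule of depth $m$ becomes a rule of depth $m+1$ by setting $b_m=m+1$. Hence $0<C_1\le C_2\le\cdots$.

\begin{theorem}\label{thm:general}
Let Bob be unrestricted and $0\le\delta<1$. For every $m\ge1$,
\begin{equation}\label{eq:sandwich}
C_m\le C(\delta)\le C_m+\frac{e^{-(2m+1)C_m}}{e^{2C_m}-1}.
\end{equation}
In particular $C(\delta)=\lim_mC_m$. The strong converse holds at $C(\delta)$.
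\end{theorem}

The proof is in Appendix \ref{app:general}.

In \cite{gyk} the rate is normalized by the average transmission time. This does not change the capacity. Indeed, suppose that Bob decodes at a stopping time $\tau$ with error probability $\epsilon$, and truncate the code at $t=\lfloor\ln M/(C(\delta)+\eta)\rfloor$, where $\eta>0$. The strong converse gives $P(\tau\le t)\le\epsilon+o(1)$ as $M\to\infty$. Therefore $\E\tau\ge(1-\epsilon-o(1))t$.

\section{Explicit Form of the Capacity}\label{sec:explicit}

Let $N\in\{0,1,\dots,\infty\}$ be the final level when Alice submits in every slot. By \eqref{eq:walk}, the slack is then a simple random walk started at 1, and $N$ is its number of upward steps before it hits 0. By the first-passage formula \cite{feller},
\begin{equation}\label{eq:catalan}
\pi_k=P(N=k)=\frac1{k+1}\binom{2k}{k}s^k\delta^{k+1}.
\end{equation}
Put $T_k=P(N\ge k)=1-\sum_{j<k}\pi_j$ and $r_k=\pi_k/T_k$. The first values are
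\begin{equation}\label{eq:r}
r_0=\delta,\qquad r_1=\delta^2,\qquad r_2=\frac{2\delta^3}{1+\delta},\qquad r_3=\frac{5\delta^4}{1+2\delta+2\delta^2}.
\end{equation}
Every level $k\ge1$ is entered with slack at least 2, so $r_k\le\delta^2$ for $k\ge1$. Define
\[
g(x)=\frac{h(x)}{1-x}\quad(0\le x<1),\qquad f^*(k)=\sum_{j<k}g(r_j).
\]
The function $g$ increases from $g(0)=0$ to infinity, and we set $g(1)=\infty$. Let $z$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:root}
F(z):=\sum_{k\ge0}e^{-f^*(k)}z^{2k+1}=\sum_{k\ge0}z^{2k+1}\prod_{j<k}(1-r_j)\,r_j^{\,r_j/(1-r_j)}=1,
\end{equation}
and put $C^*(\delta)=-\ln z$. Define $C^+(\delta)$ in the same way, with $\delta^{j+1}$ in place of $r_j$.

The rate $C^*(\delta)$ comes from a simple scheme. In each period Alice has a \emph{target} $x$, and she submits in every slot until $x$ packets are admitted or the period ends. Bob then observes $K=x\wedge N$.

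\begin{theorem}\label{thm:bounds}
Let Bob be unrestricted and $0\le\delta<1$. Then
\[
C^*(\delta)\le C(\delta)\le C^+(\delta),
\]
and every rate below $C^*(\delta)$ is achievable with targets. If $\delta>0$, then $C^*(\delta)>C_Z(\delta)$.
\end{theorem}

The proof is in Appendix \ref{app:bounds}. It follows that Theorem 6 of \cite{gyk} is valid only as a lower bound in this setting.

A general threshold rule can do something that a target cannot. It can end a period when the slack is small and prolong it when the slack is large, which makes the later levels more reliable. However, the decision depends on drops that Bob does not see, so it is itself a source of noise. The next lemma shows that for $\delta\le1/4$ this noise always cancels the gain.

\begin{lemma}\label{lem:entropy}
If $0\le\delta\le1/4$, then $H(K)\ge\E f^*(K)$ under every threshold rule.
\end{lemma}

The proof is in Appendix \ref{app:entropy}.

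\begin{theorem}\label{thm:exact}
Let Bob be unrestricted and $0\le\delta\le1/4$. Then $C(\delta)=C^*(\delta)=-\ln z$, where $z$ is the root of \eqref{eq:root}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:entropy}, the restriction of $f^*$ to $\{0,\dots,m\}$ is admissible for every $m$. Let $R>C^*(\delta)$. Since $f^*\ge0$, dominated convergence shows that the sum in \eqref{eq:kraft} tends to $F(e^{-R})<1$ as $m\to\infty$. Lemma \ref{lem:dual} gives $C(\delta)\le R$. The lower bound is in Theorem \ref{thm:bounds}.
\end{proof}

At $\delta=0$, equation \eqref{eq:root} reads $z/(1-z^2)=1$, and we recover the value $\ln\varphi$ of \cite{millen,gyk}. Table \ref{tab} gives other values.

\begin{table}[ht]
\centering
\caption{The formula of \cite{gyk} and the capacity with an unrestricted Bob, in bits per slot (rounded).}
\label{tab}
\begin{tabular}{c|ccccc}
$\delta$&0&0.1&0.2&0.25&0.5\\\hline
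$C_Z(\delta)$&0.694&0.559&0.471&0.433&0.272\\
$C(\delta)$&0.694&0.603&0.531&0.496&0.315 to 0.324
\end{tabular}
\end{table}

We do not claim that $1/4$ is the largest constant for which Theorem \ref{thm:exact} holds. Some restriction on $\delta$ is necessary, however.

\begin{proposition}\label{prop:half}
With an unrestricted Bob, $C(1/2)>C^*(1/2)$.
\end{proposition}

The proof is in Appendix \ref{app:half}.

\section{Restricted Receiver Case}\label{sec:restricted}

A restricted Bob cannot always stay backlogged, however long his queue is at first. If Alice uses a fraction $\beta$ of the slots, a backlogged Bob is served at rate $1-\beta$, while his packets are admitted at rate at most $1-\delta$. His queue drains when $\beta<\delta$. For $\delta\le1/4$ the optimal scheme of Section \ref{sec:explicit} turns out to have $\beta>1/4$, which leads to the following result.

\begin{theorem}\label{thm:restricted}
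Let $0\le\delta\le1/4$. Suppose that both queues start empty, each user submits at most one packet per slot, and all packets are dropped independently with probability $\delta$. Then the capacity is $C^*(\delta)$, and the strong converse holds at this rate.
\end{theorem}

The proof is in Appendix \ref{app:restricted}. In the scheme used there, Alice's queue is bounded and Bob's queue is $o(n)$. An arbitrarily small fraction of silent slots at the end of a block therefore empties both queues and brings the total admitted load below one.

\section{Conclusion}

Packet drops protect a round robin scheduler less than the Z-channel model suggests, because a sender who learns of her drops can use her own queue as a retransmission buffer. We characterized the capacity for all drop probabilities when the receiver can stay backlogged. For $\delta\le1/4$ we found it explicitly and showed that the assumption on the receiver is not needed. Two questions remain open. One is the full set of $\delta$ for which $C(\delta)=C^*(\delta)$. The other is the capacity with a restricted receiver when $\delta>1/4$, for which our results give only the upper bound $C(\delta)$.

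\appendices

\section{Proof of Lemma \ref{lem:backlog}}\label{app:backlog}

\textbf{Rounds and windows.} A \emph{round} is a free slot together with the following slot if that one is reserved. Let round $i$ start at slot $t_i$. Put $Y_i=1$ if Alice has a packet in slot $t_i$, and $Y_i=0$ otherwise. Call the round \emph{probed} if Bob has a packet in slot $t_i$. Exactly $Y_i$ packets of Alice are served in round $i$.

A probed round lasts $1+Y_i$ slots. An unprobed round lasts one slot, and Bob is not served in it whatever $Y_i$ is. By induction, $\omega$ and the values $Y_j$ of the probed rounds $j<i$ determine $t_i$, Bob's observations before $t_i$, and whether round $i$ is probed. So $\hat W$ is a function of $\omega$ and of the sequence of values $Y_i$ in the probed rounds with $t_i\le n$.

Serve Alice's packets in order of arrival. Put $c_0=0$. If $Y_i=1$, let $c_i$ be the slot in which the packet served in round $i$ was admitted, and otherwise let $c_i=t_i$. The packets admitted up to slot $c_i$ are exactly those served in the first $i$ rounds. Hence $Y_i=1$ if and only if a packet is admitted in the \emph{window} $\{c_{i-1}+1,\dots,t_i\}$. Let $a_i=t_i-c_{i-1}\ge1$ be the length of the window. When $Y_i=1$, let $G_i=c_i-c_{i-1}\ge1$ be the position of the first admission in it. Then
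\begin{equation}\label{eq:window}
a_{i+1}=\begin{cases}
1&\text{if }Y_i=0,\\
a_i-G_i+1&\text{if $Y_i=1$ and the round is unprobed},\\
a_i-G_i+2&\text{if $Y_i=1$ and the round is probed}.
\end{cases}
\end{equation}
In particular, an unprobed round never lengthens the window.

Alice's action in a slot of the $i$th window depends only on $W$, $\omega$, her earlier drops, and her services in the rounds before $i$. A run of the code can therefore be generated round by round, where round $i$ generates her actions and drops in slots $c_{i-1}+1,\dots,c_i$.

\textbf{The new code.} Bob stays backlogged, so all actual rounds are probed. Alice emulates the rounds of the old code that have $t_i\le n$, in the order just described.

She emulates an unprobed round internally, using independent coins for the drops and no actual slots. These coins are appended to $\omega$. She emulates the $j$th probed round in the window of the $j$th actual round. Starting at the first slot of that window, she performs the actions of the old strategy and feeds it the actual drops, until a packet is admitted or the emulated window is used up. In the latter case she is silent for the rest of the actual window.

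This is possible if the next actual window is always at least as long as the next emulated window. Both have length 1 at the start. By \eqref{eq:window}, an unprobed round leaves the actual window unchanged and does not lengthen the emulated one. A probed round either resets both lengths to 1 or adds the same amount $2-G_i$ to both. So the condition holds throughout.

Every emulated submission receives a fresh independent drop, so the emulated run has the law of a run of the old code. The $j$th actual round has the same value of $Y$ as the $j$th probed emulated round. It starts no later, because the unprobed rounds have been deleted. Bob learns this value one slot after the round starts. By slot $n+1$ he can therefore compute $\hat W$. \hfill$\square$

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

By Lemma \ref{lem:backlog} it suffices to treat codes of length $n$ in which Bob is backlogged. We bound the probability of correct decoding for each fixed $\omega$.

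When Alice submits a packet, she knows the round in which it would be served. Suppress every submission for which this round starts after slot $n$. This does not change what Bob sees in the first $n$ slots. Let $\nu\le n$ be the number of periods that start by slot $n$. Then
\[
\sum_{i\le\nu}(2K_i+1)\le n+2,
\]
and $\hat W$ is a function of $\mathbf K=(K_1,\dots,K_\nu)$.

Put $Q(k)=e^{-f(k\wedge m)-R(2k+1)}$ and $Q(\mathbf k)=\prod_iQ(k_i)$. The string $\mathbf K$ ends when its total duration first reaches $n$, so its possible values form a prefix-free set. By \eqref{eq:kraft}, the sum of $Q(\mathbf k)$ over this set is at most 1.

Let $P_i$ and $\bar P_i$ be the conditional laws of $K_i$ and $K_i\wedge m$ given $\mathcal F_{i-1}=(W,K_1,\dots,K_{i-1})$. The drops in period $i$ are independent of the past, so $P_i$ is the law of $K$ under a randomized behavior. Define
\[
Z_i=\ln\bar P_i(K_i\wedge m)+f(K_i\wedge m).
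\]
By \eqref{eq:adm}, $\E[Z_i\mid\mathcal F_{i-1}]\le0$. Since $p\ln^2p\le1$ on $[0,1]$, we also have $\E[Z_i^2\mid\mathcal F_{i-1}]\le v:=2(m+1)+2\max f^2$. Kolmogorov's inequality for the martingale with increments $Z_i-\E[Z_i\mid\mathcal F_{i-1}]$ gives, for $\eta>0$,
\[
P\Big(\sum_{i\le\nu}Z_i>\eta n\Big)\le\frac{v}{\eta^2n}.
\]
Since $P_i(K_i)\le\bar P_i(K_i\wedge m)$,
\[
\ln\frac{P(\mathbf K\mid W)}{Q(\mathbf K)}\le\sum_{i\le\nu}Z_i+R(n+2).
\]
The decoding sets of the messages are disjoint. Hence the pairs $(w,\mathbf k)$ that are decoded correctly and satisfy $P(\mathbf k\mid w)\le e^\xi Q(\mathbf k)$ have total probability at most $e^\xi/M$. Taking $\xi=R(n+2)+\eta n$ gives
\[
P(\hat W=W)\le\frac v{\eta^2n}+\frac{e^{R(n+2)+\eta n}}M.
\]
If $\liminf\frac1n\ln M>R$, the right side tends to 0 for small fixed $\eta$. \hfill$\square$

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

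\textbf{Converse:} Fix a maximizing $P_B$ in \eqref{eq:Cm}, and let $Q$ be the resulting law of $K$. The concave function $I(B;K)-C_m\E[2K+1]$ attains its maximum, which is 0, at $P_B$. The Kuhn--Tucker conditions state that
\[
D(P_b\|Q)\le C_m\sum_kP_b(k)(2k+1)\quad\text{for all }b\in\mathcal B_m,
\]
with equality when $P_B(b)>0$. Every $k\le m$ has positive probability under some rule, so $Q(k)>0$. It follows that
\[
f(k)=-\ln Q(k)-C_m(2k+1),\qquad0\le k\le m,
\]
is admissible, and that $\E f(K)=H(K)$ under each rule in the support of $P_B$.

We claim that $f(m)\ge0$. Let $K$ be generated by a rule in the support with $P_b(m)>0$, and let $j$ be the largest maximizer of $f$. The variable $K\wedge j$ is the output of a behavior, so \eqref{eq:adm} gives
\[
\E f(K\wedge j)\le H(K\wedge j)\le H(K)=\E f(K).
\]
If $j<m$, then $f(K)\le f(K\wedge j)$ with strict inequality on $\{K=m\}$, a contradiction. Thus $j=m$, and $f(m)\ge\E f(K)=H(K)\ge0$.

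Let $\eta=\sum_{k>m}e^{-C_m(2k+1)}$, which is the last term of \eqref{eq:sandwich}, and let $R=C_m+\eta$. The sum in \eqref{eq:kraft} is at most
\[
e^{-\eta}\Big(\sum_{k\le m}Q(k)+e^{-f(m)}\eta\Big)\le e^{-\eta}(1+\eta)\le1.
\]
By Lemma \ref{lem:dual}, the strong converse holds at $C_m+\eta$. Since $C_m\ge C_1>0$, we have $\eta\to0$ as $m\to\infty$. So it also holds at $\lim_mC_m$.

\textbf{Achievability:} Bob stays backlogged. Fix $P_B$ and $\eta>0$. Draw $\lfloor e^{\ell(I(B;K)-\eta)}\rfloor$ codewords, each consisting of $\ell$ independent rules with law $P_B$. In period $i$ Alice uses the $i$th rule of her codeword, and after $\ell$ periods she is silent.

The periods are uses of the memoryless channel $b\mapsto P_b$. By the random coding theorem \cite[Chapter 7]{ct}, Bob recovers $W$ from $K_1,\dots,K_\ell$ with probability tending to one. Averaged over the codebook, the $K_i$ are i.i.d. and bounded. So, with probability tending to one, Bob has seen all of them by slot $\ell(\E[2K+1]+\eta)$. Letting $\eta\to0$ and optimizing $P_B$ gives $C(\delta)\ge C_m$. \hfill$\square$

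\section{Proof of Theorem \ref{thm:bounds}}\label{app:bounds}

\textbf{Preliminaries.} For $0<x<1$,
\begin{equation}\label{eq:gamma}
g(x)=-\ln(1-x)+\gamma(x),\qquad\gamma(x)=\frac{-x\ln x}{1-x}.
\end{equation}
Here $\gamma$ is increasing, because $\gamma'(x)=(x-1-\ln x)/(1-x)^2>0$. For $\delta>0$, \eqref{eq:catalan} gives
\begin{equation}\label{eq:ratio}
d_k:=\frac{\pi_{k+1}}{\pi_k}=s\delta\,\frac{4k+2}{k+2},\qquad\frac{r_{k+1}}{r_k}=\frac{d_k}{1-r_k}.
\end{equation}

For a bounded count $K$, write $p_k=P(K=k)$, $u_k=P(K\ge k)$ and, when $u_k>0$, $x_k=p_k/u_k$. The chain rule gives $H(K)=\sum_ku_kh(x_k)$. Hence
\begin{equation}\label{eq:chain}
H(K)-\E f^*(K)=\sum_{k:\,u_k>0}\Delta_k,\qquad\Delta_k=u_kh(x_k)-u_{k+1}g(r_k).
\end{equation}
If $x_k<1$, then $\Delta_k=u_{k+1}(g(x_k)-g(r_k))$. If $x_k=1$, then $\Delta_k=0$.

\textbf{Upper bound.} Level $k$ is entered with slack at most $k+1$, and a submission in any of the remaining slots is dropped with probability $\delta$. So under every rule
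\begin{equation}\label{eq:xlow}
x_k\ge\delta^{k+1}.
\end{equation}
Identity \eqref{eq:chain}, with $\delta^{k+1}$ in place of $r_k$, shows that $k\mapsto\sum_{j<k}g(\delta^{j+1})$ is admissible for every $m$. For $R>C^+(\delta)$, this function satisfies \eqref{eq:kraft} for large $m$ by dominated convergence. Lemma \ref{lem:dual} gives $C(\delta)\le C^+(\delta)$.

\textbf{Comparison with $C_Z$.} Let $w=e^{-g(\delta)}$, and let $z_0\in(0,1)$ solve $z_0+wz_0^2=1$. This is the trinomial of \cite{mgk}. With $x=sp$, the ratio in \eqref{eq:CZ} is $(h(x)-xg(\delta))/(1+x)$. By Gibbs' inequality,
\[
h(x)\le-(1-x)\ln z_0-x\ln(wz_0^2)=-(1+x)\ln z_0+xg(\delta).
\]
Equality holds at $x=wz_0^2\le s$, so $C_Z(\delta)=-\ln z_0$.

Since $r_0=\delta$ and $r_k\le\delta^2$ for $k\ge1$, we have $e^{-f^*(k)}\ge w^k$, strictly when $k\ge2$ and $\delta>0$. Thus $F(z_0)\ge z_0/(1-wz_0^2)=1$. So $z\le z_0$, with strict inequality when $\delta>0$. This proves the last assertion of the theorem. We also note that $1=F(z)\le z/(1-z^2)$ gives $z\ge1/\varphi>0.618$.

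\textbf{The output law.} Define the probability distribution
\begin{equation}\label{eq:Q}
Q^*(k)=e^{-f^*(k)}z^{2k+1}.
\end{equation}
Let $K^*$ have law $Q^*$, and put $q_k=P(K^*=k\mid K^*\ge k)$. We claim that $q_k\ge r_k$ for all $k$.

Suppose first that $\delta\le1/2$. Then $q_0=z>1/2\ge r_0$. Also $w\ge e^{-g(1/2)}=1/4$, so $z\le z_0\le2\sqrt2-2$ and $z^2<3/4$. Since $Q^*(k+1)\le z^2Q^*(k)$, for $k\ge1$ we get $q_k\ge1-z^2>1/4\ge r_k$.

Now let $\delta\ge1/2$. Then $N$ is finite almost surely, and $1/r_k=\sum_{i\ge0}\pi_{k+i}/\pi_k$. This is a power series in $s\delta$ with positive coefficients. The $i$th coefficient of $1/r_{k+1}$ divided by that of $1/r_k$ is $d_{k+i}/d_k$, which increases with $i$. Hence both $1/r_k$ and $r_k/r_{k+1}$ increase with $s\delta$, and they are largest at $\delta=1/2$. There $T_k=\binom{2k}k4^{-k}$ and $r_k=1/(2k+2)$. Therefore
\[
r_k\ge\frac1{2k+2},\qquad\frac{r_k}{r_{k+1}}\le\frac{k+2}{k+1}.
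\]
By \eqref{eq:gamma} and \eqref{eq:ratio},
\[
\frac{Q^*(k+1)}{Q^*(k)}\le(1-r_k)e^{-\gamma(r_k)}=d_k\frac{r_k}{r_{k+1}}e^{-\gamma(r_k)}
\le d_k\,\frac{k+2}{k+1}\,(2k+2)^{-1/(2k+1)}\le d_k.
\]
The last step is the inequality $(1+\frac1{k+1})^{2k+1}\le2k+2$. It is checked directly for $k\le2$, and for $k\ge3$ its left side is below $e^2<8$. Consequently $1/q_k=\sum_iQ^*(k+i)/Q^*(k)\le\sum_i\pi_{k+i}/\pi_k=1/r_k$. The claim follows.

\textbf{Achievability.} By the claim, $P(K^*\ge k)/T_k$ is nonincreasing in $k$, and it equals 1 at $k=0$. So there is a random target $X\in\{0,\dots,m\}$, independent of $N$, with
\[
P(X\ge k)=P(K^*\ge k)/T_k\qquad(0\le k\le m).
\]
The output $K=X\wedge N$ has the law of $K^*\wedge m$.

A target $x$ is a threshold rule: take $b_k=0$ for $k<x$ and $b_k=k+1$ for $k\ge x$. Under this rule $x_k=r_k$ for $k<x$, and the count never exceeds $x$. By \eqref{eq:chain}, $H(x\wedge N)=\E f^*(x\wedge N)$. Thus
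\[
C_m\ge\frac{I(X;K)}{\E[2K+1]}=\frac{H(K^*\wedge m)-\E f^*(K^*\wedge m)}{\E[2(K^*\wedge m)+1]}.
\]
The law $Q^*$ has an exponential tail and $0\le f^*(k)\le kg(\delta)$. So the right side tends to $(H(K^*)-\E f^*(K^*))/\E[2K^*+1]$, which equals $-\ln z$ by \eqref{eq:Q}. \hfill$\square$

\section{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}

For $\delta=0$ we have $f^*=0$, and there is nothing to prove. Let $0<\delta\le1/4$.

\textbf{Step 1: Elementary estimates.} Put $\psi(x)=g(x)/x$ on $(0,1)$. The function $a(x)=-\ln(1-x)/x=\sum_{i\ge0}x^i/(i+1)$ is increasing and convex, and
\[
\psi(x)=a(x)+a(1-x),\qquad\psi(x)+\ln x=a(x)+\gamma(x).
\]
By the first identity, $\psi$ decreases on $(0,1/2]$ and $\psi\ge\psi(1/2)=4\ln2$. By the second,
\begin{equation}\label{eq:psi}
\psi(x)\le\psi(y)+\ln(y/x)\qquad(0<x\le y<1).
\end{equation}

Next we show that
\begin{equation}\label{eq:decay}
\frac{3\delta}2\le\frac{r_{k+1}}{r_k}\le\frac34\qquad(k\ge1).
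\end{equation}
The lower bound follows from \eqref{eq:ratio}, since $d_k\ge2s\delta$. For the upper bound, $s\delta\le3/16$ gives $d_k\le\frac34\cdot\frac{2k+1}{2k+4}$. So $r_{k+1}\le\frac34r_k$ whenever $r_k\le3/(2k+4)$. This last condition holds for $k=1$. It passes from $k$ to $k+1$, because $\frac34\cdot\frac3{2k+4}\le\frac3{2k+6}$ for $k\ge1$.

For $j\ge1$ put $\Gamma_j=\sum_{k\ge j}g(r_k)$. By \eqref{eq:decay} and \eqref{eq:psi},
\begin{equation}\label{eq:Gamma}
\Gamma_j\le\sum_{i\ge0}g\big((\tfrac34)^ir_j\big)\le r_j\sum_{i\ge0}(\tfrac34)^i\big(\psi(r_j)+i\ln\tfrac43\big)\le r_j\big(4\psi(r_j)+3.5\big).
\end{equation}
By \eqref{eq:r}, $r_1\le1/16$ and $r_2\le1/40$. Also $g(1/16)<0.25$, $g(1/40)<0.12$ and $g(1/3)>0.95$. Hence
\[
\Gamma_j\le g(r_1)+\Gamma_2\le0.25+0.48+3.5/40<g(1/3).
\]
Moreover $9r_j<1$ and $4\ln9+3.5<20\ln2\le5\psi(9r_j)$. So \eqref{eq:Gamma} and \eqref{eq:psi} give
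\[
\Gamma_j\le r_j\big(4\psi(9r_j)+4\ln9+3.5\big)\le9r_j\psi(9r_j)=g(9r_j).
\]
Thus $g(x)<\Gamma_j$ implies $x<1/3$ and $x<9r_j$. Using \eqref{eq:psi} if $x\ge r_j$, and the monotonicity of $\psi$ if $x<r_j$, we obtain for $x>0$
\begin{equation}\label{eq:small}
g(x)<\Gamma_j\quad\Longrightarrow\quad x<\tfrac13\ \text{ and }\ \psi(r_j)\le\psi(x)+\ln9.
\end{equation}

\textbf{Step 2: Splitting the sum.} Fix $b\in\mathcal B_m$ and use the notation of \eqref{eq:chain}. We must show that $\sum_k\Delta_k\ge0$. If $b_0=1$, then $K=0$ and the sum is zero. So assume $b_0=0$. Then $x_0=r_0$ and $\Delta_0=0$.

Let $J$ be the least $j\ge1$ with $g(x_j)\ge\Gamma_j$. It exists because $x_j=1$ at the largest possible value of $K$. Discarding the nonnegative terms $u_kh(x_k)$ with $k>J$, we get
\[
\sum_{k\ge J}\Delta_k\ge u_Jh(x_J)-u_{J+1}\Gamma_J\ge0.
\]
It remains to treat the levels $1\le k<J$.

\textbf{Step 3: Charging the deficits to the levels where Alice stops.} Attach an independent drop indicator to every slot, and define $K$ and $N$ from the same indicators. The rule submits in every slot until it first falls silent, and it stays silent afterwards. So $K\le N$ and $u_k\le T_k$. If $b_k=0$, then $K=k$ implies $N=k$. Define
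\[
\mathcal A=\{j:1\le j<J,\ b_j\ge1\},\qquad y_k=P(N=k,\ K\in\mathcal A).
\]
Let $1\le k<J$. On the event $\{N=k\}$, either $K=k$, or $K<k$ and $K\in\mathcal A$.

Suppose that $k\notin\mathcal A$. Then $\pi_k=p_k+y_k$. If $x_k\ge r_k$, then $\Delta_k\ge0$. If $x_k<r_k$, then $x_k>0$ by \eqref{eq:xlow} and $\psi(x_k)\ge\psi(r_k)$, so
\[
\Delta_k\ge-u_{k+1}\psi(r_k)(r_k-x_k)\ge-\psi(r_k)(u_kr_k-p_k)\ge-\psi(r_k)(\pi_k-p_k).
\]
In both cases $\Delta_k\ge-\psi(r_k)y_k$.

Suppose that $k\in\mathcal A$. Then $y_k=\pi_k$, and $u_{k+1}g(r_k)\le T_kr_k\psi(r_k)=\psi(r_k)y_k$. Since $u_kh(x_k)=p_k(1-x_k)\psi(x_k)$, we get
\[
\Delta_k\ge p_k(1-x_k)\psi(x_k)-\psi(r_k)y_k.
\]

Summing over $k$, and splitting each $y_k$ according to the value of $K$, yields
\begin{equation}\label{eq:charge}
\sum_{1\le k<J}\Delta_k\ge\sum_{j\in\mathcal A}p_j\Big((1-x_j)\psi(x_j)-\E\big[\psi(r_N)\mathbf 1_{\{N<\infty\}}\bigm|K=j\big]\Big).
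\end{equation}

\textbf{Step 4: Each term of \eqref{eq:charge} is nonnegative.} Let $j\in\mathcal A$. Since $b_j\ge1$, the event $\{K=j\}$ says that Alice first falls silent in a state $(j,\sigma)$ with $\sigma\ge1$. This happens at a stopping time. From then on, the walk that defines $N$ is a fresh simple random walk started at $\sigma$, which steps up with probability $s$.

Put $\rho=\delta/s\le1/3$. This walk hits 0 with probability $\rho^\sigma$. Conditioned on doing so, it is a simple random walk that steps up with probability $\delta$. It then takes on average $\sigma/(1-2\delta)$ steps \cite{feller}, and by Wald's identity on average $\sigma\delta/(1-2\delta)$ of them are upward. As $\sigma\rho^\sigma\le\rho$,
\[
P(N<\infty\mid K=j)\le\frac13,\qquad\E\big[(N-j)\mathbf 1_{\{N<\infty\}}\bigm|K=j\big]\le\frac{\rho\delta}{1-2\delta}\le\frac{2\delta}3.
\]
By \eqref{eq:psi} and \eqref{eq:decay}, $\psi(r_{j+i})\le\psi(r_j)+i\ln\frac2{3\delta}$. Since $\frac{2\delta}3\ln\frac2{3\delta}\le\frac4{9e}<\frac16$, the conditional expectation in \eqref{eq:charge} is at most $\frac13\psi(r_j)+\frac16$.

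Because $j<J$, \eqref{eq:small} applies to $x_j$. In particular $\psi(x_j)\ge\psi(1/3)>2.85$. Using $\frac13\ln9+\frac16<0.9$, we conclude that
\[
\frac{\psi(r_j)}3+\frac16\le\frac{\psi(x_j)}3+0.9\le\frac23\psi(x_j)\le(1-x_j)\psi(x_j).
\]
So the right side of \eqref{eq:charge} is nonnegative, which completes the proof. \hfill$\square$

\section{Proof of Proposition \ref{prop:half}}\label{app:half}

Let $\delta=1/2$, so that $r_j=1/(2j+2)$. When Alice submits in every slot, the times between admissions are i.i.d. geometric variables $G_i$ with mean 2 and variance 2. Put $\sigma_j=1+\sum_{i\le j}(2-G_i)$. Then $N\ge k$ if and only if $\sigma_j\ge2$ for $1\le j\le k$. In that case level $k$ is entered with slack $\sigma_k$.

Consider the following behavior. Alice submits until she reaches level $k$. If $\sigma_k<1+4\sqrt k$, she stops. Otherwise she continues with target $2k$. Let $\theta$ be the probability that she continues, given $N\ge k$. The events $\{N\ge k\}$ and $\{\sigma_k\ge1+4\sqrt k\}$ are both decreasing in the independent variables $G_i$. By Harris' inequality \cite{harris} they are positively correlated, so $\theta\ge P(\sigma_k\ge1+4\sqrt k)$. By the central limit theorem, $\theta$ is bounded away from 0 for large $k$.

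Given that she continues, Kolmogorov's inequality bounds the probability of $K<2k$ by $2k/(4\sqrt k)^2=1/8$. Distinguishing whether she stops, fails on the way, or reaches $2k$, we get
\[
H(K\mid K\ge k)\le\ln3+\frac\theta8\ln k.
\]
On the other hand $f^*(2k)-f^*(k)\ge k\,g(\frac1{4k})\ge\frac14\ln k$, so
\[
\E[f^*(K)-f^*(k)\mid K\ge k]\ge\frac{7\theta}{32}\ln k.
\]
The terms of \eqref{eq:chain} below level $k$ vanish. Therefore
\[
H(K)-\E f^*(K)\le T_k\Big(\ln3-\frac{3\theta}{32}\ln k\Big),
\]
which is negative for large $k$. Fix such a $k$. By \eqref{eq:adm}, $f^*$ is not admissible on $\{0,\dots,2k\}$. So some $b\in\mathcal B_{2k}$ has $\kappa:=\sum_jP_b(j)f^*(j)-H(P_b)>0$.

Now use $b$ with probability $\alpha$, and otherwise use the random target of Appendix \ref{app:bounds} with $m\ge2k$. Put $Q_\alpha=(1-\alpha)Q^*+\alpha P_b$. As $m\to\infty$, the quantity $I(B;K)-C^*(1/2)\E[2K+1]$ tends to
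\[
H(Q_\alpha)-\sum_jQ_\alpha(j)\big(f^*(j)+C^*(1/2)(2j+1)\big)+\alpha\kappa=\alpha\kappa-D(Q_\alpha\|Q^*).
\]
We have $D(Q_\alpha\|Q^*)\le\alpha^2\sum_j(P_b(j)-Q^*(j))^2/Q^*(j)$, and this sum is finite because $P_b$ has finite support. So the limit is positive for small $\alpha$, and $C_m>C^*(1/2)$ for large $m$. \hfill$\square$

\section{Proof of Theorem \ref{thm:restricted}}\label{app:restricted}

\textbf{Converse:} An unrestricted Bob can imitate a restricted one by drawing his own drops from $\omega$. So the strong converse follows from Theorems \ref{thm:general} and \ref{thm:exact}.

\textbf{Alice's load:} We show that $\E K^*>1/2$. The expressions in \eqref{eq:r} increase with $\delta$. Together with \eqref{eq:decay}, they give $r_0\le1/4$, $r_1\le1/16$, $r_2\le1/40$ and $r_k\le5/416$ for $k\ge3$. Therefore $e^{-g(r_k)}$ is at least $0.472$, $0.779$ and $0.887$ for $k=0,1,2$ respectively, and at least $0.936$ for $k\ge3$. With $y=0.71^2$,
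\[
F(0.71)\ge0.71\Big(1+0.472y\Big(1+0.779y\Big(1+\frac{0.887y}{1-0.936y}\Big)\Big)\Big)>1.001.
\]
Hence $0.618<z<0.71$.

We have $Q^*(2)/Q^*(1)\ge0.779z^2$, and $Q^*(k+1)/Q^*(k)\ge0.887z^2$ for $k\ge2$. So the law of $K^*$ given $K^*\ge1$ dominates, in the likelihood ratio order, the law on $\{1,2,\dots\}$ for which these are equalities. Computing the mean of that law, and using $Q^*(0)=z$, we get
\[
\E K^*\ge(1-z)\Big(1+\frac{0.779z^2}{(1-0.887z^2)(1-0.108z^2)}\Big).
\]
The right side exceeds $1/2$ if
\begin{equation}\label{eq:poly}
0.779\,z^2(1-z)>(z-\tfrac12)(1-0.887z^2)(1-0.108z^2).
\end{equation}
On $[0.618,0.71]$ the concave function $z^2(1-z)$ is at least $0.1458$, so the left side of \eqref{eq:poly} exceeds $0.113$. On the same interval $(z-\frac12)(1-0.887z^2)$ is increasing and at most $0.1162$, and $1-0.108z^2\le0.959$. So the right side is below $0.112$, and \eqref{eq:poly} holds.

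\textbf{Achievability:} Use the random target of Appendix \ref{app:bounds}. Take $m$ so large that its rate is as close to $C^*(\delta)$ as desired and its output satisfies $\E K>1/2$. Then
\[
\beta:=\frac{\E K}{\E[2K+1]}>\frac14\ge\delta.
\]
Take the random code of Appendix \ref{app:general} with $\ell$ periods, and put $L=\lceil\ell^{2/3}\rceil$. Bob submits in every slot that he enters with fewer than $L$ packets.

The first $3L$ slots form a preamble. During it Alice submits whenever her queue is empty, until $L$ of her packets have been admitted. Each of these is served in its slot of admission or in the next one. The time spent on one packet is thus at most one plus a geometric variable of mean $1/s\le4/3$. With probability tending to one, all $L$ packets are served within the preamble. Then slot $3L+1$ is free and Alice's queue is empty, and she starts her codeword there.

Attach a drop indicator for Bob to every slot. For an interval $I$ of slots, let $D(I)$ be the number of its slots in which Bob's indicator shows a drop, and let $A(I)$ be the number of services of Alice. After the preamble, compute $A$ in the system with a backlogged Bob, the same codeword and the same drops for Alice.

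The variables $K_i-\beta(2K_i+1)$ are i.i.d., bounded and centered, and a period lasts at most $2m+1$ slots. Since $\sqrt\ell=o(L)$ and $\beta>\delta$, Kolmogorov's inequality shows that with probability tending to one
\[
A(I)-D(I)\ge-L/10\quad\text{for every interval $I$ within the $\ell$ periods}.
\]
With probability tending to one we also have $D((0,3L])\le4L/5$ and $A((0,3L])=L$. Assume that all these events occur.

Let $q_B(t)$ be Bob's queue length at the end of slot $t$. We show by induction that $q_B(t)>0$ from $t=3L$ to the end of the $\ell$ periods. By the induction hypothesis, Bob has been backlogged in slots $3L+1,\dots,t$, so $A$ counts Alice's actual services up to slot $t$. Let $t_0\le t$ be the last time with $q_B(t_0)\ge L$, and put $t_0=0$ if there is none. Bob submitted in every slot of $(t_0,t]$, and he was not served in the slots that went to Alice. Hence
\[
q_B(t)\ge q_B(t_0)+A((t_0,t])-D((t_0,t])\ge L-\frac{4L}5-\frac L{10}>0.
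\]
Here the term $L$ comes from $q_B(t_0)$ if $t_0>0$, and from $A((0,3L])$ if $t_0=0$.

Thus, with probability tending to one, Bob observes the same counts $K_1,\dots,K_\ell$ as a backlogged Bob. The preamble takes $o(\ell)$ slots, so every rate below $C^*(\delta)$ is achievable. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{gong}
X.~Gong and N.~Kiyavash, ``Quantifying the information leakage in timing side channels in deterministic work-conserving schedulers,'' arXiv:1403.1276, 2014.

\bibitem{kadloor}
S.~Kadloor and N.~Kiyavash, ``Delay-privacy tradeoff in the design of scheduling policies,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, pp.~2557--2573, 2015.

\bibitem{av}
V.~Anantharam and S.~Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp.~4--18, 1996.

\bibitem{ba}
A.~S. Bedekar and M.~Azizo\u{g}lu, ``The information-theoretic capacity of discrete-time queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~2, pp.~446--461, 1998.

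\bibitem{at}
L.~Aptel and A.~Tchamkerten, ``Bits through queues with feedback,'' arXiv:1710.06190, 2017.

\bibitem{fcfs}
A.~Ghassami and N.~Kiyavash, ``A covert queueing channel in FCFS schedulers,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~13, no.~6, pp.~1551--1563, 2018.

\bibitem{millen}
J.~K. Millen, ``Finite-state noiseless covert channels,'' in \emph{Proc. Computer Security Foundations Workshop II}, 1989.

\bibitem{mgk}
I.~S. Moskowitz, S.~J. Greenwald, and M.~H. Kang, ``An analysis of the timed Z-channel,'' in \emph{Proc. IEEE Symp. Security and Privacy}, pp.~2--11, 1996.

\bibitem{gyk}
A.~Ghassami, A.~Yekkehkhany, and N.~Kiyavash, ``A covert queueing channel in round robin schedulers,'' arXiv:1701.08883, 2017.

\bibitem{shannon}
C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol.~2, no.~4, pp.~289--293, 1958.

\bibitem{toyu}
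K.~Tutuncuoglu, O.~Ozel, A.~Yener, and S.~Ulukus, ``The binary energy harvesting channel with a unit-sized battery,'' arXiv:1408.6504, 2014.

\bibitem{ssp}
E.~Shemuel, O.~Sabag, and H.~Permuter, ``Capacity of the binary energy harvesting channel,'' arXiv:2502.07566, 2025.

\bibitem{jk}
M.~Jimbo and K.~Kunisawa, ``An iteration method for calculating the relative capacity,'' \emph{Information and Control}, vol.~43, no.~2, pp.~216--223, 1979.

\bibitem{verdu}
S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, pp.~1019--1030, 1990.

\bibitem{wolfowitz}
J.~Wolfowitz, \emph{Coding Theorems of Information Theory}, 3rd ed. Springer, 1978.

\bibitem{feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd ed. Wiley, 1968, Chapters III and XIV.

\bibitem{ct}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

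\bibitem{harris}
T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, pp.~13--20, 1960.

\end{thebibliography}

\end{document}
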